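# Equal Opportunity with Partial Feedback: The Price of Fairness at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classification in which a label is revealed only when an individual is accepted, and the false positive rates of two groups must differ by at most $\gamma$ at every round. Bechavod, Ligett, Roth, Waggoner and Wu showed that this constraint costs regret of order $1/\gamma^2$ in the worst case. We determine how far their bound improves when some hypothesis has error rates at most $\eta$. For every finite class satisfying a mild nondegeneracy condition, the minimax regret is
$$\tilde\Theta\Big(\sqrt{\eta T}+\sqrt{\min\{T,1/\gamma\}}+(1-\gamma/\eta)_+\min\{T,\eta/\gamma^2\}\Big).$$
The price of fairness therefore rises from $\gamma^{-1/2}$ to $\gamma^{-1}$ as the noise crosses the tolerance. The term $\gamma^{-1/2}$ persists without noise, even though fairness alone and partial feedback alone then cost only a constant. For noiseless labels we also find the minimax rate of every nontrivial class, finite or infinite. These rates show that equalizing false positive rates and equalizing false negative rates are incomparable in difficulty.

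## 1 Introduction

A lender learns whether an applicant repays only by making the loan. To improve its decisions, it must accept some applicants about whom it is unsure. Suppose that it must also keep the false positive rates of two groups close at all times. Every uncertain acceptance then puts the constraint at risk, since the applicant may turn out to be a false positive.

Bechavod, Ligett, Roth, Waggoner and Wu [1] formalized this problem. They achieved regret $\tilde O(\sqrt T+1/\gamma^2)$ against the best exactly fair policy while remaining $\gamma$-fair at every round, and they showed that $1/\gamma^2$ is necessary in the worst case. Their hard instance has constant label noise, and it remains hard if every label is revealed. It therefore measures the cost of estimating a fairness gap, and leaves open the cost of exploring under the constraint. We ask: *how far can this tradeoff be improved when labels are predictable, and what cost remains when they are perfectly predictable?*

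### 1.1 Our Model and Results

Examples $(x,y)$ are drawn from an unknown distribution $\mathcal D$. The point $x$ lies in a countable set and includes a group $a\in\{\pm1\}$. The label is $y\in\{\pm1\}$. A *policy* $\pi$ accepts $x$ with probability $\pi(x)$, and $L(\pi)$ is its error probability. A *classifier* is a $\{0,1\}$-valued policy, and $\mathcal H$ is a class of classifiers.

**Definition 1.1 (Equalized rates [8]).** Let $FPR_a(\pi)=\mathbb E[\pi(x)\mid a,y=-1]$ and $FNR_a(\pi)=\mathbb E[1-\pi(x)\mid a,y=+1]$. The *gap* of $\pi$ is $\Delta(\pi)=FPR_{+1}(\pi)-FPR_{-1}(\pi)$. The policy is *$\gamma$-EFP* if $|\Delta(\pi)|\le\gamma$. It is *$\gamma$-EFN* if its two false negative rates differ by at most $\gamma$.

**Definition 1.2 (Noise level).** $\mathcal D$ is *$\eta$-noisy* if some $h^*\in\mathcal H$ has $FPR_a(h^*),FNR_a(h^*)\le\eta$ for both groups.

Thus $\eta=0$ is the realizable case, and $\eta=1$ is the agnostic case studied in [1].

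**Remark 1.3.** The learner knows $\eta$, and its fairness guarantee is required only on $\eta$-noisy distributions. It may deploy any policy, whereas [1] allows only mixtures of $\mathcal H$. This strengthens our lower bounds. Our main algorithm deploys only mixtures whenever $\mathcal H$ is closed under pointwise minimum and maximum, as group-specific cutoffs on a finite scale are.

**An initial approach.** Suppose that $\eta=0$ and $\mathcal H$ is finite. Without the fairness constraint, the learner can accept whenever *some* consistent hypothesis accepts. With the constraint but with full feedback, it can accept whenever *all* consistent hypotheses accept, which produces no false positives. Each rule makes at most $|\mathcal H|$ mistakes. In our setting, however, the first rule can be unfair and the second never learns anything.

**Our results.** Write
$$G=\min\{T,1/\gamma\},\qquad w=\min\{1,\gamma/\eta\},\qquad \Phi=\sqrt G+(1-w)\min\{T,\eta/\gamma^2\}.$$
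When $\eta=0$, we set $w=1$ and $\Phi=\sqrt G$.

For finite classes we give an algorithm with regret $\tilde O(\sqrt{\eta T}+\Phi)$ (Theorem 3.1). A matching lower bound holds for every nondegenerate class (Theorem 4.1). At constant noise this recovers the tradeoff of [1]. At low noise it has three new consequences.

- Without noise, *exact* fairness is compatible with $\tilde O(\sqrt T)$ regret. The bound of [1] reaches this regret only for $\gamma\ge T^{-1/4}$.
- The two rules above cannot be combined cheaply. A single point with an unknown label forces regret $\Omega(\sqrt G)$.
- There is a sharp threshold at $\eta=\gamma$. For $\gamma=1/T$, the regret is $\tilde O(\sqrt T)$ at $\eta=\gamma$ and $\Omega(T)$ at $\eta=1.01\gamma$.

For $\eta=0$ we classify all nontrivial classes, up to constant factors (Theorem 5.1). Fairness adds $1$, $\sqrt G$ or $G$ to the unconstrained rate, according to two combinatorial parameters. The table gives examples, with rational scores and a separate rule for each group.

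| Acceptance rule | Unconstrained | $\gamma$-EFP | $\gamma$-EFN |
|---|---|---|---|
| One score passes a cutoff | $\log T$ | $\log T+\sqrt G$ | $\log T$ |
| Both of two scores pass cutoffs | $\sqrt T$ | $\sqrt T$ | $\sqrt T+G$ |
| Either of two scores passes a cutoff | $\log T$ | $\log T+G$ | $\log T$ |
| Halfplanes | $\sqrt T$ | $\sqrt T+G$ | $\sqrt T+G$ |

Finally, for $d$ points with arbitrary unknown labels and failure probability $\delta\ge e^{-d}$, the optimal coefficient of $\gamma^{-1/2}$ is $\Theta(d^{3/4}\log^{1/4}(1/\delta))$ (Theorem 5.2).

### 1.2 Additional Related Work

Two lines of work are relevant. The first concerns constraints that bind during learning. To our knowledge, [1] gives the best previous bounds for our problem. Joseph et al. [11] connect a per-round individual fairness constraint to learning with abstention. Pacchiano et al. [14] prove an inverse-square lower bound in the safety margin for constrained bandits. Keswani, Mehrotra and Celis [12] explore within a false discovery budget. Our algorithms similarly spend a small budget of false positives outside a trusted region. Huh, Bae and Lee [10] obtain minimax bounds for cumulative violations of counterfactual fairness in logistic bandits.

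The second line is apple tasting [9]. Raman et al. [15] classify its realizable rates against an adversary. Devale, Phillips and Ramaswami [3] do so for self-directed learners, using a centered version [6] of the star number [7]. Our unconstrained rates are an i.i.d. counterpart of theirs and serve only as a baseline.

We also borrow several tools. Accepting only under unanimity comes from reliable learning [16]. Correcting a gap on held-out data is due to Woodworth et al. [17], and correcting it with group indicators appears in [1]. We use policy elimination [4], a block argument from stable compression [2], and a Ramsey argument from [13].

## 2 Additional Preliminaries

As in [1], $\mathcal H$ contains the constant classifiers $\mathbf 0,\mathbf 1$ and the group indicators $\mathbf 1_{+1},\mathbf 1_{-1}$. Each of the four pairs $(a,y)$ has probability at least a known constant $p\le1/8$. The parameters $T\ge2$, $\gamma,\eta\in[0,1]$ and $\delta\in(0,1/100]$ are known.

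**The Online Setting:** In round $t$, the learner chooses $\pi_t$ and then sees $x_t$, where $(x_t,y_t)\sim\mathcal D$ is drawn independently. It accepts with probability $\pi_t(x_t)$, and it sees $y_t$ only if it accepts.

**Regret:** The regret is $\mathbb E\sum_tL(\pi_t)-TL^*$, where $L^*$ is the least error of a $0$-EFP mixture of $\mathcal H$. For $\eta=0$, this is the expected number of mistakes.

**Definition 2.1.** An algorithm is *$\gamma$-EFP($\delta$)* if, on every $\eta$-noisy distribution, all of $\pi_1,\dots,\pi_T$ are $\gamma$-EFP with probability at least $1-\delta$. We define $\gamma$-EFN($\delta$) in the same way.

**Anchors and Stars:** A learner soon sees one example of each pair $(a,y)$, so we measure the complexity that remains afterwards. An *anchor* $z$ consists of four points $z_{a,y}$, with $z_{a,y}$ in group $a$. Let $\mathcal H_z$ be the set of hypotheses that accept both points $z_{a,+1}$ and reject both points $z_{a,-1}$.

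**Definition 2.2.** Points $x_1,\dots,x_k$ and hypotheses $h_0,\dots,h_k$ form

- a *positive star* if $h_i(x_j)=1$ exactly when $i=j$;
- a *negative star* if $h_i(x_j)=0$ exactly when $i=j$;
- a *chain* if $h_i(x_j)=1$ exactly when $j>i$.

Let $s_+$, $s_-$ and $\tau$ be the respective suprema of $k$ within $\mathcal H_z$, over all anchors $z$. Let $d=\sup_z\mathrm{VC}(\mathcal H_z)$, so that $d\le\min\{s_+,s_-\}$.

The class is *nontrivial* if $d\ge1$. It is *nondegenerate* if, for some $z$ and $h,h'\in\mathcal H_z$, each group contains a point accepted by $h$ and rejected by $h'$.

**Correcting a Gap:** Given $g\in\mathbb R$, let $b=-1$ if $g\ge0$ and $b=+1$ otherwise. The *correction of $\pi$ by $g$* is $\tilde\pi=(\pi+|g|\mathbf 1_b)/(1+|g|)$. Since $\Delta(\mathbf 1_b)=b$,
$$|\Delta(\tilde\pi)|\le|\Delta(\pi)-g|,\qquad L(\tilde\pi)\le L(\pi)+|g|.\tag{1}$$

**Concentration:** Let $\hat\mu$ be the average of $n$ i.i.d. variables with mean $\mu$ and variance at most $\sigma^2$, each within $B$ of $\mu$. By Bernstein's inequality, with probability at least $1-2e^{-\lambda}$,
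$$|\hat\mu-\mu|\le\sqrt{2\sigma^2\lambda/n}+2B\lambda/(3n).\tag{2}$$
For Bernoulli variables, this implies
$$|\hat\mu-\mu|\le\alpha\mu+2\lambda/(\alpha n)\qquad\text{for all }\alpha\in(0,1].\tag{3}$$

## 3 An Algorithm for Every Noise Level

Let $K=|\mathcal H|<\infty$. In this section, $\tilde O$ hides factors polynomial in $K$, $1/p$ and $\log(T/\delta)$.

**Theorem 3.1.** There is a $\gamma$-EFP($\delta$) algorithm with regret $\tilde O(\sqrt{\eta T}+\Phi)$ on every $\eta$-noisy distribution. The bound holds even against the best $(\gamma/2)$-EFP mixture of $\mathcal H$.

**Remark 3.2.** The algorithm runs in time polynomial in $K$ and $T$, but it is not oracle-efficient. Polynomial dependence of the regret on $K$ is necessary at this rate, by Lemma 4.4 applied to a class with $s_-=K-5$.

**Algorithm.**

1. Estimate the false positive mass of every hypothesis in each group, while remaining fair.
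2. Use the estimates to certify a finite set $\Pi$ of fair mixtures.
3. Run policy elimination on $\Pi$.

The algorithm stops after round $T$, whichever step it has reached. If a set it constructs is empty, it accepts everyone from then on.

**Analysis.** The main difficulty is Step 1. Accepting everyone until the estimates are accurate, as in [1], takes at least order $1/\gamma$ rounds. We must collect comparable information at cost $\gamma^{-1/2}$. Set
$$\Lambda=\ln\frac{100K^2T^3}{\delta},\qquad \kappa=\max\{\eta,\gamma\},\qquad \epsilon=\frac{p^2w}{600},\qquad N=\Big\lceil\frac{800K\Lambda}{p\epsilon^2\kappa}\Big\rceil,$$
with $N=\infty$ if $\gamma=0$. We apply (2) or (3) at most $20K^2T^2$ times, each time with $\lambda=\Lambda$ and conditionally on the past. All applications succeed with probability at least $1-\delta/T$. The lemmas below are stated on this event.

*Proof of Theorem 3.1.* **Fairness:** Step 1 is fair by Lemma 3.4. Step 3 deploys averages of members of $\Pi$, which are fair by Lemma 3.5.

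**Regret:** Step 1 has total error $\tilde O(\Phi)$ by Lemma 3.4. By Lemma 3.5, $\Pi$ contains a policy whose error is at most $2\eta+1/T$ and exceeds the benchmark by at most $1/T$. Lemma 3.6 then bounds the regret of Step 3 by $\tilde O(\sqrt{\eta T}+1)$. The failure event contributes at most $1$. ∎

### 3.1 Step 1: Estimating False Positives Fairly

Let $u_a(\pi)$ be the probability of drawing a negative example from group $a$ and accepting it, and let $u=u_{+1}+u_{-1}$. Then $FPR_a(\pi)=u_a(\pi)/u_a(\mathbf 1)$. Substituting estimates $\hat u_a$ defines $\hat u$ and $\hat\Delta$. Call the estimates for $\pi$ *accurate* if
$$|\hat u_a(\pi)-u_a(\pi)|\le\epsilon(u(\pi)+\kappa)\qquad\text{for both }a.$$

**Lemma 3.3.** Let $\gamma>0$. Suppose that the estimates for $\pi$ are accurate, $u(\pi)\le5\kappa$, and $|\hat u_a(\mathbf 1)-u_a(\mathbf 1)|\le2\epsilon$ for both $a$. Then $|\hat\Delta(\pi)-\Delta(\pi)|\le\gamma/8$.

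*Proof.* We have $u_a(\mathbf 1)\ge p$ and $\hat u_a(\mathbf 1)\ge p/2$. Each rate is therefore estimated to within
$$\frac{2\epsilon(u(\pi)+\kappa)}{p}+\frac{4\epsilon u(\pi)}{p^2}\le\frac{36\epsilon\kappa}{p^2}=0.06\gamma.\qquad∎$$

**Lemma 3.4.** There is a procedure that deploys only $\gamma$-EFP policies, whose errors sum to $\tilde O(\Phi)$. If it finishes by round $T$, it returns accurate estimates for every $h\in\mathcal H$.

*Proof.* If $\eta>2\gamma$, accept everyone for $N$ rounds. The empirical estimates are accurate by (3) with $\alpha=\epsilon$. The cost $\min\{T,N\}$ is $\tilde O(\Phi)$, because $w<1/2$ and $N=\tilde O(\eta/\gamma^2)$.

Now let $\eta\le2\gamma$, so that $w\ge1/2$ and $\eta\le2/G$. We use three stages.

*Stage A: a cautious classifier.* Accept everyone for $n_0=\lceil2\Lambda\sqrt G/\epsilon^2\rceil$ rounds. By (3), this estimates each $u_a(\mathbf 1)$ to within $2\epsilon$.

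Let $\xi=\eta+\Lambda/n_0\le3/\sqrt G$, and let $V$ contain the hypotheses with empirical error at most $4\xi$. By (3) with $\alpha=1/2$, we have $h^*\in V$, and every member of $V$ has error at most $16\xi$. Let $\ell=\min_{h\in V}h$, taken pointwise. Then $L(\ell)\le48K/\sqrt G$. Since $\ell\le h^*$, we also have $u(\ell)\le\eta$ and $|\Delta(\ell)|\le\eta$.

*Stage B: reducing its gap.* Deploy $w\ell$ for $N$ rounds. This policy has absolute gap at most $w\eta\le\gamma$ and error at most $L(\ell)+1-w$. Count the accepted negatives in each group and divide by $wN$. By (3), the resulting estimates for $\ell$ are accurate.

Let $\tilde\ell$ be the correction of $\ell$ by $\hat\Delta(\ell)$. Lemma 3.3 and (1) give
$$|\Delta(\tilde\ell)|\le\gamma/8,\qquad L(\tilde\ell)\le L(\ell)+3\gamma.$$

*Stage C: testing the hypotheses.* Put $\rho=p\gamma/(2K)$, and note that $N\ge200\Lambda/(\epsilon^2\rho)$. Keep a rate $r_h\le1/K$ for each $h$, initially $\rho$. In each round we test at most one hypothesis, choosing $h$ with probability $r_h$. We accept if the tested hypothesis accepts, and otherwise follow $\tilde\ell$. The deployed policy is
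$$\tilde\ell+(1-\tilde\ell)\sum_hr_hh.$$

We maintain the invariant $r_hu(h)\le\rho$. Under it, testing raises each false positive rate by an amount in $[0,\gamma/2]$ and raises the error by at most $\gamma$. In particular, the policy is fair.

Run $J=\lceil\log_2(1/\rho)\rceil$ epochs of $N$ rounds. In an epoch, let $\hat v_h$ be the fraction of rounds in which $h$ is tested and accepts a negative. Its mean is $v_h=r_hu(h)$, and (3) gives $|\hat v_h-v_h|\le v_h/2+\rho/16$. At the end of the epoch there are two cases.

- If $\hat v_h\le\rho/8$, then $v_h\le\rho/2$. Replace $r_h$ by $\min\{2r_h,1/K\}$, which preserves the invariant.
- Otherwise $v_h\ge\rho/24$. Leave $r_h$ unchanged.

Rates never decrease. So after $J$ epochs, every $h$ has $r_h=1/K$ or $r_hu(h)\ge\rho/24$. In both cases $r_h(u(h)+\kappa)\ge\rho/24$.

Run one more epoch, and estimate $u_a(h)$ by the corresponding count in group $a$ divided by $r_hN$. By (3) with $\alpha=\epsilon/2$, the estimation error is at most
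$$\frac{\epsilon u(h)}2+\frac{4\Lambda}{\epsilon r_hN}\le\frac{\epsilon u(h)}2+\frac{96\Lambda(u(h)+\kappa)}{\epsilon\rho N}\le\epsilon(u(h)+\kappa).$$

*Cost.* Stage A costs $\tilde O(\sqrt G)$. Stage C is reached only if $T\ge N\ge1/\rho$, in which case $J=O(\log T)$. Thus Stages B and C together occupy $\tilde O(G)$ rounds. Each costs $O(K/\sqrt G)$, plus $1-w$ during Stage B. The last contribution is nonzero only when $\eta>\gamma$, and then $N=\tilde O(\eta/\gamma^2)$. The total is $\tilde O(\Phi)$. ∎

### 3.2 Step 2: Certifying a Set of Fair Policies

Extend the estimates linearly to mixtures, which preserves accuracy. Let $\Pi$ contain the mixtures of two hypotheses, with weights that are multiples of $1/T$, satisfying
$$\hat u(\pi)\le4\kappa\qquad\text{and}\qquad|\hat\Delta(\pi)|\le7\gamma/8.$$

**Lemma 3.5.** Every member of $\Pi$ is $\gamma$-EFP. If $\pi^*$ is the best $(\gamma/2)$-EFP mixture, then $L(\pi^*)\le2\eta$, and some member of $\Pi$ has error at most $L(\pi^*)+1/T$.

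*Proof.* Accuracy and $\hat u(\pi)\le4\kappa$ imply $u(\pi)\le5\kappa$. The estimates for $\mathbf 1$ are also accurate, so Lemma 3.3 gives the first claim.

Correcting $h^*$ by its true gap gives a $0$-EFP mixture with error at most $2\eta$. Hence $L(\pi^*)\le2\eta$.

A linear objective over a simplex, subject to one two-sided linear constraint, has an optimum with support at most two [1, Theorem B.1]. Choose $\pi^*$ in this form and round its weights. This changes its error by at most $1/T$ and its gap by at most $2/T$. Since Step 1 finished, $T\ge N\ge800/\gamma$. The rounded mixture therefore has $u\le3\kappa$ and $|\Delta|\le5\gamma/8$. By accuracy and Lemma 3.3, it belongs to $\Pi$. ∎

### 3.3 Step 3: Regret Analysis

**Lemma 3.6.** Let $\pi^\circ$ minimize $L$ over $\Pi$, and suppose that $L(\pi^\circ)\le\bar L$ for a known $\bar L$. There is an algorithm that deploys only averages of members of $\Pi$ and has regret $\tilde O(\sqrt{\bar LT}+1)$ against $\pi^\circ$.

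*Proof.* Use epochs of lengths $n=1,2,4,\dots$, and keep a set of survivors, initially $\Pi$. For each $h$, choose a survivor with the largest weight on $h$. Deploy the average $q$ of these $K$ policies. Every survivor then satisfies $\pi\le Kq$ pointwise.

Let $\hat S(\pi)$ be the epoch's average of $-y_t\pi(x_t)/q(x_t)$, with rejected rounds contributing zero. Its mean is $L(\pi)-\Pr[y=+1]$. Put $E_\pi=L(\pi)-L(\pi^\circ)$. The terms of $\hat S(\pi)-\hat S(\pi^\circ)$ have absolute value at most $K$ and second moment at most
$$K\,\mathbb E|\pi(x)-\pi^\circ(x)|\le K(L(\pi)+L(\pi^\circ))\le K(2\bar L+E_\pi).$$
By (2),
$$|\hat S(\pi)-\hat S(\pi^\circ)-E_\pi|\le E_\pi/2+b_n,\qquad b_n=2\sqrt{K\bar L\Lambda/n}+3K\Lambda/n.$$
Keep the policies whose score is within $b_n$ of the smallest. Then $\pi^\circ$ survives, and every survivor has $E_\pi\le4b_n$. The next epoch has regret at most $8nb_n$. Summing over epochs proves the claim. ∎

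## 4 Lower Bound

We now show that each term in Theorem 3.1 is necessary. The term $\sqrt G$ arises because a fair learner cannot accept an uncertain point much more often than it accepts known negatives. It must either accept many known negatives or wait a long time for the uncertain label.

**Theorem 4.1.** For every nontrivial $\mathcal H$, every $\gamma$-EFP($\delta$) algorithm has regret $\Omega(\Phi)$ on some $\eta$-noisy distribution. If $\mathcal H$ is nondegenerate, the bound is $\Omega(\sqrt{\eta T}+\Phi)$. The constants are universal.

Write $R$ for the algorithm's worst-case regret. Given an anchor and $k$ further points, a *planted distribution* gives each further point mass $m$, where $km\le1/2$. It splits the remaining mass equally among the anchor points, and takes its labels from a member of $\mathcal H_z$. Each anchor point has mass at least $1/8$, so every conditional error rate of a policy $\pi$ is at most $8L(\pi)$.

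**Lemma 4.2.** Let two planted distributions differ only in the label of one point $x$, of mass $m$ and in group $a$.

1. If $\pi$ is $\gamma$-EFP under both, then $\pi(x)\le FPR_a(\pi)+2\gamma/m$, with the rate computed when $x$ is positive.
2. If $\pi$ is $\gamma$-EFN under both, then $1-\pi(x)\le FNR_a(\pi)+2\gamma/m$, with the rate computed when $x$ is negative.

*Proof.* Let $\nu$ be the negative mass of group $a$ when $x$ is positive. Making $x$ negative changes $FPR_a$ by
$$\frac m{\nu+m}\big(\pi(x)-FPR_a(\pi)\big)$$
and leaves the other group unchanged. This change is at most $2\gamma$, and $\nu+m\le1$. The second claim is symmetric. ∎

**Lemma 4.3.** Even for $\eta=0$ and without a fairness constraint, $R\ge\min\{d,T\}/8$.

*Proof.* Plant $k=\min\{d,T\}$ shattered points, with $m=1/(2k)$ and uniformly random labels. In each of the first $k$ rounds, a previously unseen planted point arrives with probability at least $1/4$. It is misclassified with probability $1/2$. ∎

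**Lemma 4.4.** For $\eta=0$ and nontrivial $\mathcal H$, every $\gamma$-EFP($\delta$) algorithm has $R=\Omega(\sqrt{G\min\{s_-,G\}})$.

*Proof.* By Lemma 4.3 we may assume $G\ge4096$. Set
$$t_0=\lfloor G/16\rfloor,\qquad k=\min\{s_-,\lfloor t_0/256\rfloor\},\qquad m=1/\sqrt{kt_0}.$$
Then $km\le1/16$ and $mt_0\ge16$. Plant a negative star, and let $\mathcal D_i$ be labeled by $h_i$. If $R>1/(64m)=\sqrt{kt_0}/64$, we are done, so suppose otherwise.

Fix $i\ge1$. Couple the runs on $\mathcal D_0$ and $\mathcal D_i$ by using the same points and random coins. They deploy the same policies up to and including the round in which $x_i$ is first accepted. With probability at least $1-2\delta$, all these policies are fair under both distributions.

By Lemma 4.2, such a policy satisfies $m\pi(x_i)\le8mL(\pi)+2\gamma$ under $\mathcal D_0$. Summing over rounds,
$$\Pr_{\mathcal D_0}[x_i\text{ is accepted by round }t_0]\le2\delta+8mR+2\gamma t_0\le0.27.$$

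By Chebyshev's inequality, $x_i$ arrives at least $mt_0/2$ times by round $t_0$ with probability at least $3/4$. Thus, with probability at least $0.48$, the algorithm makes at least $mt_0/2$ mistakes on $x_i$. Summing over $i$ gives $R\ge0.24\sqrt{kt_0}$. ∎

**Lemma 4.5.** Let $\gamma<\eta\le1/2$, and let $\mathcal H$ be nontrivial. Every $\gamma$-EFP($\delta$) algorithm has $R=\Omega((1-w)\min\{T,\eta/\gamma^2\})$.

*Proof.* Assume $\gamma>0$. The case $\gamma=0$ follows by taking a limit, since a $0$-EFP policy is $\gamma'$-EFP for every $\gamma'>0$.

Fix $h\in\mathcal H_z$. Give each pair $(a,y)$ probability $1/4$. Place the positives of group $a$ at $z_{a,+1}$. Place its negatives at $z_{a,+1}$ with probability $f_a$, and at $z_{a,-1}$ otherwise. With $\theta=\min\{\eta,2\gamma\}$ and $f=\eta-\theta/2$, define three $\eta$-noisy distributions:

| | $f_{+1}$ | $f_{-1}$ |
|---|---|---|
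| $\mathcal D_+$ | $\eta$ | $\eta-\theta$ |
| $\mathcal D_0$ | $f$ | $f$ |
| $\mathcal D_-$ | $\eta-\theta$ | $\eta$ |

Let $v(\pi)=\sum_a(\pi(z_{a,+1})-\pi(z_{a,-1}))$. Under $\mathcal D_0$, the classifier $h$ is exactly fair, and
$$L(\pi)-L(h)=\tfrac14(1-f)(2-v(\pi))\ge0.$$
The gaps of $\pi$ under $\mathcal D_+$ and $\mathcal D_-$ differ by $\theta v(\pi)$. A policy that is fair under both therefore has $v(\pi)\le2\gamma/\theta$. Its excess error under $\mathcal D_0$ is at least $(1-\gamma/\theta)/4\ge(1-w)/8$.

Bounding KL divergence by $\chi^2$ divergence gives
$$KL(\mathcal D_\pm\|\mathcal D_0)\le\frac{\theta^2}{8f(1-f)}\le\frac{2\gamma^2}\eta.$$
Suppose $t-1\le\eta/(16\gamma^2)$. By Pinsker's inequality, the law of $\pi_t$ under $\mathcal D_0$ is within total variation $1/4$ of its law under each of $\mathcal D_\pm$. Under $\mathcal D_0$, the policy $\pi_t$ is thus fair for both alternatives with probability at least $1/2-2\delta$. Summing over these rounds proves the claim. ∎

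*Proof of Theorem 4.1.* Realizable distributions are $\eta$-noisy for every $\eta$, so Lemma 4.4 gives $\Omega(\sqrt G)$. Lemma 4.5 gives the other term of $\Phi$ when $\eta\le1/2$. When $\eta>1/2$ and $\gamma\le1/4$, apply that lemma at noise level $1/2$. When $\gamma>1/4$, the term is $O(1)$.

For the term $\sqrt{\eta T}$, we may assume $\eta T\ge1$. Give mass $\eta/8$ to each of the two points witnessing nondegeneracy. Split the rest equally among the anchor points, which are labeled without noise. Put $\theta=1/(8\sqrt{\eta T})$. Both extra points are positive with probability $1/2+\theta$ in one distribution and $1/2-\theta$ in the other.

Both distributions are $\eta$-noisy. Their Bayes classifiers are $h$ and $h'$, which are exactly fair by symmetry. The two excess errors of any policy sum to $\eta\theta/2$. The KL divergence over $T$ rounds is at most $5T\eta\theta^2=5/64$, so the total variation is below $1/4$. The two regrets therefore sum to at least $3T\eta\theta/8=\Omega(\sqrt{\eta T})$. ∎

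## 5 Noiseless Labels and General Classes

In this section $\eta=0$, and $\mathcal H$ is nontrivial and possibly infinite. The proofs are in Appendix A. Define
$$U(T)=\begin{cases}T&\text{if }d=\infty,\\ \sqrt T&\text{if }d<\infty,\ s_+=\infty,\\ \log T&\text{if }s_+<\infty,\ \tau=\infty,\\ 1&\text{if }s_+<\infty,\ \tau<\infty.\end{cases}$$

**Theorem 5.1.** Without a fairness constraint, the minimax regret is $\Theta(U(T))$. With a constraint it is $\Theta(U(T)+P)$, where $P$ is as follows.

| Constraint | Price $P$ |
|---|---|
| $\gamma$-EFP($\delta$) | $\sqrt G$ if $s_-<\infty$, and $G$ otherwise |
| $\gamma$-EFN($\delta$) | $1$ if $s_+<\infty$, and $G$ otherwise |
| Both | $G$ |

The constants depend on $\mathcal H$, $p$ and $\delta$, but not on $T$ or $\gamma$.

The next theorem makes the dependence on the class and on $\delta$ explicit. Its constants depend only on $p$.

**Theorem 5.2.** Let $\lambda=\ln(1/\delta)$.

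(a) If $s_+$ and $s_-$ are finite, some $\gamma$-EFP($\delta$) algorithm has regret
$$O\Big(s_+\log T+\sqrt{s_-\min\{T,\sqrt{\lambda(s_++\lambda)}/\gamma\}}\Big).$$

(b) If $\lambda\le d\le T$, every $\gamma$-EFP($\delta$) algorithm has worst-case regret
$$\Omega\Big(d+\min\{\sqrt{dT},\ d^{3/4}\lambda^{1/4}\gamma^{-1/2}\}\Big).$$

(c) The bound in (b) is attained for the class of all classifiers on $d+4$ points, with at least two points in each group.

Every policy is a mixture of the class in (c), so that bound is also tight for the mixture-valued learners of [1].

## A Missing Proofs for Section 5

Every algorithm below first accepts everyone until it has seen all four pairs $(a,y)$. This is exactly fair and takes at most $4/p$ rounds in expectation. It yields an anchor with $h^*\in\mathcal H_z$. We condition on this anchor and restart the clock.

### A.1 Version Spaces

For a labeled sample $S$, let $V(S)$ be the consistent members of $\mathcal H_z$. Let $o_S$ and $\ell_S$ be their pointwise maximum and minimum, so that $\ell_S\le h^*\le o_S$. Write $o_n,\ell_n$ when $S$ consists of the first $n$ terms of an i.i.d. sequence. The error $L(o_n)$ is nonincreasing in $n$.

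Deploying $o_S$ reveals every label, because every rejected point is negative. So the *optimistic algorithm*, which deploys $o_{t-1}$ in round $t$, can be run under partial feedback. Let $M_T$ be its worst-case expected number of mistakes.

**Lemma A.1.**

1. $\mathbb EL(o_n)\le s_+/(n+1)$ and $\mathbb EL(\ell_n)\le s_-/(n+1)$.
2. For $\lambda>0$, we have $\Pr[L(o_n)>6(s_++\lambda)/n]\le e^{-\lambda}$.
3. $M_T\le s_+(1+\ln T)$. If $s_+$ and $\tau$ are finite, then $M_T=O(1)$.

*Proof.* (1) Among $n+1$ examples, consider the negatives that are accepted by some hypothesis consistent with the other $n$. They form a positive star with $h_0=h^*$, so there are at most $s_+$ of them. Exchangeability gives the first bound. The second is symmetric.

(2) Put $s=s_+$ and assume $n\ge2s$, since otherwise the claim is trivial. Let $S^-$ denote the negatives in $S$. A minimal $S'\subseteq S^-$ with $V(S')=V(S^-)$ forms a positive star, so $|S'|\le s$.

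Split $S$ into $2s$ nearly equal blocks. Some union $W$ of $s$ blocks contains $S'$. For this union, $o_{W^-}=o_{S^-}\ge o_S$, and $o_{W^-}$ is correct on the at least $n/4$ examples outside $W$. For a fixed union, the probability that $o_{W^-}$ has error above $\alpha$ and is correct on those examples is at most $e^{-\alpha n/4}$. There are at most $4^s$ unions. Take $\alpha=6(s+\lambda)/n$.

(3) The first claim follows from (1). For the second, list the mistaken points $x_1,x_2,\dots$. Each $x_i$ is negative and is accepted by some $h_i\in\mathcal H_z$ that rejects all earlier points on the list. Color each pair $i<j$ by $h_i(x_j)$. Together with $h^*$, a monochromatic set gives a positive star if the color is $0$ and a chain if it is $1$. Ramsey's theorem bounds the length of the list. ∎

Accepting everyone for $n=\lceil\sqrt{s_-T}\rceil$ rounds and then deploying $\ell_n$ is always $0$-EFP. By Lemma A.1, its regret is
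$$O(\sqrt{s_-T}).\tag{4}$$

### A.2 Proof of Theorem 5.2

**Lemma A.2.** Suppose that $s_+,s_-<\infty$ and $\gamma>0$. Put $\lambda=\ln(1/\delta)$ and $Q=\sqrt{\lambda(s_++\lambda)}/\gamma$. Some $\gamma$-EFP($\delta$) algorithm has regret $O(M_T+\sqrt{s_-Q})$.

*Proof.* Call a round a *probe* if the learner decides, before seeing $x_t$, to use $\mathbf 1$ or a classifier $o_S$. The probes yield an i.i.d. labeled sequence, from which we define $o_n$ and $\ell_n$. For a large constant $C=C(p)$, set
$$n_j=2^j\lceil\sqrt{s_-Q}\rceil,\qquad \lambda_j=\lambda+j+3,\qquad \alpha_j=\frac{C\sqrt{\lambda_j(s_++\lambda_j)}}{n_j},\qquad r_j=\min\{1,\gamma/\alpha_j\}.$$

Accept everyone for $2n_0$ rounds. Epoch $j\ge0$ begins with $2n_j$ probes. Let $g_j$ be the empirical gap of $o_{n_j}$ on probes $n_j+1,\dots,2n_j$, taking a rate to be zero if its group has no negatives there. Let $\tilde o_j$ be the correction of $o_{n_j}$ by $g_j$. Deploy
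$$(1-r_j)\ell_{n_j}+r_j\tilde o_j$$
until there are $4n_j$ probes. A round is a probe when the component $o_{n_j}$ is drawn, which has probability at least $r_j/2$.

**Fairness:** Since $\Delta(\ell_{n_j})=0$, it suffices to show $|\Delta(\tilde o_j)|\le\alpha_j$. This is trivial if $\alpha_j\ge1$, so assume $n_j\ge C\lambda_j$. Except with probability $7e^{-\lambda_j}$, the following all hold.

- Both false positive rates of $o_{n_j}$ are at most $6(s_++\lambda_j)/(pn_j)$, by Lemma A.1.
- Each group has at least $pn_j/2$ held-out negatives, by a Chernoff bound.
- Each rate is estimated to within $\alpha_j/2$, by (2) applied conditionally on $o_{n_j}$ and these counts.

Now (1) gives the claim. The total failure probability is at most $\sum_j7e^{-\lambda_j}<\delta$.

**Regret:** Given the past, epoch $j$ has expected length at most $4n_j/r_j$. We also have $\mathbb E|g_j|\le\mathbb EL(o_{n_j})/p$ and $(1-r_j)/r_j\le\alpha_j/\gamma$. The expected cost of the epoch is therefore at most
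$$\frac{4n_j\alpha_j}{\gamma}\cdot\frac{s_-}{n_j}+4(1+1/p)\,n_j\,\mathbb EL(o_{n_j}).$$
Since $n_j\alpha_j/\gamma\le C(j+2)Q$, the first terms sum to $O(s_-Q/n_0)$. Only epochs with $2n_j\le T$ can start. By monotonicity of $L(o_n)$, the sum of $n_j\mathbb EL(o_{n_j})$ over these epochs is at most $n_0+2M_T$. The choice of $n_0$ completes the proof. ∎

Lemmas A.1 and A.2, together with (4), prove part (a). For the class in part (c), $s_+=s_-=d$. Also $M_T\le d$, since the optimistic algorithm errs at most once per point. This proves part (c).

*Proof of part (b).* Choose $k=\lceil d/2\rceil$ shattered points in one group, say $+1$. Set
$$b=\min\{k,\lfloor\log_{100}(1/\delta)\rfloor\}=\Theta(\lambda),\qquad t_0=\big\lfloor\min\{T,\sqrt{kb}/\gamma\}/100\big\rfloor.$$
Lemma 4.3 gives $R=\Omega(d)$, which suffices if $t_0<k$. Otherwise, we show $R=\Omega(\sqrt{kt_0})$. Plant the points with $m=1/(2\sqrt{kt_0})$ and independent uniform labels $\sigma_i\in\{\pm1\}$. We may assume $R\le1/(128m)$.

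Let $I_t$ index the planted points not accepted before round $t$. Given the history and $\pi_t$, their labels remain independent and uniform. Put $\mu_t=\pi_t(z_{-1,-1})=FPR_{-1}(\pi_t)$, and let $c_i=m(\pi_t(x_i)-\mu_t)$ for $i\in I_t$. If $\nu\le1$ is the negative mass of group $+1$, then
$$\nu\,\Delta(\pi_t)=\theta_t-\tfrac12\sum_{i\in I_t}c_i\sigma_i,$$
where $\theta_t$ is determined by the history and $\pi_t$. Call round $t$ *risky* if $\|c\|_1>6\gamma\sqrt{k/b}$.

Split $I_t$ into $b$ blocks of size at most $2k/b$. For a block $B$, the sum $Z=\sum_{i\in B}c_i\sigma_i$ is symmetric and satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, each of the events $\pm Z\ge\|c_B\|_2/2$ has probability at least $3/32$. Moreover, $\|c_B\|_2/2\ge\|c_B\|_1\sqrt{b/(8k)}$.

In every block, choose the sign whose contribution agrees with that of $\theta_t$. In a risky round, with conditional probability at least $(3/32)^b$, we obtain
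$$|\Delta(\pi_t)|\ge\tfrac12\|c\|_1\sqrt{b/(8k)}>\gamma.$$
Applying this at the first risky round shows
$$\Pr[\text{some round is risky}]\le\delta(32/3)^b\le1/8.$$

In a round that is not risky, the probability of revealing a new planted label is
$$\sum_{i\in I_t}m\pi_t(x_i)\le km\mu_t+6\gamma\sqrt{k/b}.$$
Since $\mu_t\le8L(\pi_t)$, the expected number revealed in such rounds by time $t_0$ is at most $8kmR+0.06k\le k/8$. By Markov's inequality and the bound on risky rounds, with probability at least $5/8$ we have $|I_t|\ge k/2$ for all $t\le t_0$.

Each unrevealed point contributes $m/2$ to the conditional expected error. Hence
$$R\ge\tfrac58\cdot\tfrac{km}4\cdot t_0=\Omega(\sqrt{kt_0}).\qquad∎$$

### A.3 Proof of Theorem 5.1

**Upper bounds.** We first satisfy both constraints with regret $O(U(T)+G)$. Taking $\gamma=1$ then gives the unconstrained bound. If $d=\infty$ or $G=T$, accept everyone. Otherwise, we use the fact that a classifier with error at most $p\gamma$ has all four error rates in $[0,\gamma]$. Let $\lambda=\ln(1/\delta)$.

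If $s_+<\infty$, accept everyone for $\lceil6(s_++\lambda)/(p\gamma)\rceil$ rounds, and then continue with the optimistic algorithm. Lemma A.1 gives both fairness and the regret bound.

If $d<\infty$ and $s_+=\infty$, use Hanneke's learner [5]. From $n$ realizable examples, it returns a classifier that, for every $\delta'\in(0,1)$, has error at most $C(d+\ln(1/\delta'))/n$ with probability at least $1-\delta'$. Its expected error is thus $O(d/n)$. Accept everyone for $n=\lceil\sqrt T+C(d+\lambda)/(p\gamma)\rceil$ rounds, and then deploy this classifier.

Two improvements remain. For EFN with $s_+<\infty$, the optimistic algorithm has no false negatives and regret $O(U(T))$. For EFP with $s_-<\infty$, use (4) if $s_+=\infty$ or $G=T$, and Lemma A.2 otherwise.

**Unconstrained lower bounds.** Lemma 4.3 gives the rates $1$ and $T$. It also lets us assume, wherever needed below, that $T$ or $G$ exceeds a large constant.

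Suppose $s_+=\infty$. Plant a positive star with $k=\lceil\sqrt T\rceil$ and $m=1/(2k)$, where $mT\ge16$. If $R>k/2$, we are done. Otherwise, under $h_0$, some $x_i$ is never accepted with probability at least $1/2$. This probability is the same under $h_i$. The point arrives at least $mT/2$ times with probability at least $3/4$. Thus $R\ge mT/8=\Omega(\sqrt T)$.

Suppose $\tau=\infty$. Plant a chain with $k=2^J-1\ge2T$ and $m=1/(2k)$, and choose the target uniformly from its $2^J$ hypotheses. For round $t$, let $B$ be the power of two in $(k/(2t),k/t]$. Partition the hypotheses into consecutive blocks of size $B$, and reveal the target's block.

The members of this block disagree on $B-1$ planted points. With probability at least $1/2$, none of them has arrived before round $t$. The target is then uniform in its block, and the expected error is at least
$$m\sum_{j=1}^{B-1}\frac{\min\{j,B-j\}}B=\frac{mB}4\ge\frac1{16t}.$$
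Summing over $t$ gives $\Omega(\log T)$.

**Lower bounds on the price.** Lemma 4.4 covers both cases of EFP.

For EFN with $s_+=\infty$, plant a positive star with $m=8/G$ and $k=\lfloor1/(2m)\rfloor$. Then $km\in[1/4,1/2]$ and $2\gamma/m\le1/4$. Fix $i$ and $t\le G/32$, and couple the runs under $h_0$ and $h_i$. With probability at least $3/4-2\delta$, the point $x_i$ has not yet arrived and $\pi_t$ is fair under both. By Lemma 4.2, under $h_0$,
$$\mathbb E[\pi_t(x_i)+8L(\pi_t)]\ge\tfrac34\big(\tfrac34-2\delta\big)\ge\tfrac12.$$
Multiply by $m$, sum over $i$, and use $m\sum_i\pi_t(x_i)\le L(\pi_t)$. This gives $\mathbb EL(\pi_t)\ge1/40$, so $R=\Omega(G)$.

For both constraints together, plant a single point $x$ on which $\mathcal H_z$ disagrees, with $m=8/G$. Let $a$ be its group. For $t\le G/32$, the same coupling shows that, with probability at least $3/4-4\delta$, the policy $\pi_t$ satisfies both constraints under both labels of $x$. Adding the two inequalities of Lemma 4.2 gives
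$$\pi_t(z_{a,-1})+1-\pi_t(z_{a,+1})\ge1/2.$$
On this event $L(\pi_t)\ge1/16$, so again $R=\Omega(G)$. ∎
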